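# Quantile morphisms under discretization: the limits of monotone equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A univariate quantile commutes with nondecreasing maps, and so with the grouping of data into classes. Faugeras and Rüschendorf require the same of a multivariate quantile, coordinate by coordinate. We study how far this can be achieved in a fixed dimension $d\ge2$. The first part (sections 1 to 3) shows that exact equivariance for all laws forces a Markov quantile morphism to ignore its reference variable. We therefore ask for the probability with which the quantile of the grouped law equals the grouped quantile.

The second part (sections 4 and 5) determines the largest probability that any quantile map can guarantee. When each variable is grouped into at most $k$ equiprobable classes, its exact order is $(\log\log k/\log k)^{d-1}$. For arbitrary classes, it is $(\log k)^{-(d-1)}$ up to powers of $\log\log k$. The upper bound already holds for typical samples from any law with continuous marginals and a copula density bounded away from zero and infinity. The lower bounds come from explicit couplings, which depend on $k$.

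## 1 Equivariance as an axiom: a discussion of the literature

### Notation

- The dimension $d\ge2$ is fixed. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ and the meaning of "large" depend only on $d$.
- The reference variable $\mathbf S$ has an atomless law $\mu$ on a Polish space, for instance the spherical uniform law.
- A *recoding* is a map $\mathbf g(\mathbf x)=(g_1(x_1),\dots,g_d(x_d))$ whose components are nondecreasing and left-continuous. The image of a law $P$ is $\mathbf gP$.
- For a law $P$ on $\mathbb R^d$, $\mathbf G^{-1}$ is the vector of marginal quantile functions. The *copula* $C$ of $P$ is the law of the distributional transform $\mathbf G(\mathbf X,\mathbf V)$, with independent uniform randomizers [13]. We regard copulas as measures. The image of $C$ under $\mathbf G^{-1}$ is $P$.

### 1.1 From quantile functions to quantile morphisms

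If $g$ is nondecreasing and left-continuous, univariate quantile functions satisfy

$$Q_{g(X)}=g\circ Q_X. \tag{1}$$

Properties of this kind characterize univariate quantiles, see Chambers [2] and Fadina, Liu and Wang [4].

Faugeras and Rüschendorf [5] view a multivariate quantile as a Markov kernel $\mathcal Q_P$ with $\mu\mathcal Q_P=P$. Their axiom [O2] extends (1) to

$$\mathcal Q_{\mathbf gP}=\mathcal Q_P\,\mathcal I^{\mathbf g}, \tag{2}$$

where $\mathcal I^{\mathbf g}$ is the kernel induced by $\mathbf g$ and composition is from left to right. To obtain it, they apply the transport quantile of Chernozhukov et al. [3] to the copula and then apply $\mathbf G^{-1}$. This treats continuous and discrete laws together. It gives (2) for strictly increasing recodings, since these preserve the copula.

Recodings that create ties may change the copula. They are also the recodings that lead from continuous laws to discrete ones. Our question is how well any construction can handle them.

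### 1.2 A summary of the results

- Only the constant kernels $\mathcal Q_P(s,\cdot)=P$ satisfy (2) for all laws and recodings (proposition 2.1).
- For quantile maps and at most $k$ equiprobable classes per variable, the best guaranteed probability of commutation has order $(\log\log k/\log k)^{d-1}$. If errors of fewer than $r\le k$ classes are tolerated, $\log\log k$ is replaced by $\log(r\log k)$ (theorem 4.1).
- For at most $k$ arbitrary classes, the exponent $d-1$ of $\log k$ is still the right one. Here we do not determine the power of $\log\log k$.

### 1.3 Simultaneous couplings

A family of quantile maps couples all laws at once. Such couplings have been studied with other aims. Fill and Machida [6] examine when they can respect the stochastic order. Kleinberg and Tardos [8] and Angel and Spinka [1] make any two variables differ with probability at most twice the total variation distance. Li and Anantharam [9] couple all laws on a grid so that expected distances are within a logarithmic factor of the Wasserstein distance.

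These bounds do not settle our question. A copula and the copula of its discretization can be mutually singular, and a Wasserstein bound with a logarithmic loss allows displacements larger than a class. We know of no earlier rate for the probability in question.

We use the exponential races of [1, 9], run sequentially as in [9], and the randomly shifted grids of Indyk and Thaper [7]. Testing against dyadic boxes of equal volume and all shapes goes back to Roth [12]. Replacing a message by a shared guess and postselecting is familiar from work on Bell inequalities, see Massar [10]. Proposition 2.1 is in the spirit of McConway's theorem on marginalization [11].

## 2 Equivariance as an identity between morphisms: the qualitative view

**Proposition 2.1.** *Suppose that $\mu\mathcal Q_P=P$ for every law $P$ on $\mathbb R^d$, and that (2) holds $\mu$-a.e. for every $P$ and every recoding. Then $\mathcal Q_P(s,\cdot)=P$ for $\mu$-a.e. $s$.*

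*Proof.* Fix an event $A$ with $\mu(A)>0$ and put $\Phi(P)=\mu(\cdot\mid A)\mathcal Q_P$. Then $\Phi(P)\ll P$ and $\Phi(\mathbf gP)=\mathbf g\Phi(P)$. It suffices to prove that $\Phi(P)=P$.

- **Step one: uniform first marginals.** For a permutation $\sigma$ of $\{1,\dots,n\}$, let $P_\sigma$ be uniform on the points $(i,\sigma(i),0,\dots,0)$. Projections on the axes are recodings, so the first two marginals $(\beta_i)$ and $(\gamma_i)$ of $\Phi(P_\sigma)$ do not depend on $\sigma$. Absolute continuity gives $\beta_i=\gamma_{\sigma(i)}$ for every $\sigma$, whence $\beta_i=1/n$. Now apply the recodings $(\lceil nx_1\rceil,0,\dots,0)$ for all $n$. They show that if $P$ has first marginal uniform on $(0,1]$, so has $\Phi(P)$.

- **Step two: finite supports.** Sorting the atoms by first coordinate, write $P$ as the law of $\mathbf f(U)$, where $U$ is uniform and $\mathbf f$ is a left-continuous step function with $f_1$ nondecreasing. Let $\tilde P$ be the law of $(U,f_2(U),\dots,f_d(U))$. The law $\Phi(\tilde P)$ is carried by the same graph and has the same first marginal, so it equals $\tilde P$. The recoding $(f_1,\mathrm{id},\dots,\mathrm{id})$ gives $\Phi(P)=P$.

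- **Step three: general laws.** By step two, the recodings $(1_{x_j>t_j})_{j\le d}$ show that $P$ and $\Phi(P)$ have the same distribution function. □

**Remark 1.** Definition 3.6 of [5] also asks for a rank morphism $\mathcal R_P$ with $P\mathcal R_P=\mu$ and $\mathcal R_P\mathcal Q_P=\mathcal I$. A constant kernel has no such inverse unless $P$ is a point mass. Hence no family indexed by all laws satisfies that definition. The assertion about [O2] in section 4.4 of [5] must be restricted to strictly increasing recodings.

## 3 Equivariance as an event: the quantitative view

### 3.1 Quantile rules

The identity $\mathcal R_P\mathcal Q_P=\mathcal I$ says that $\mathcal Q_P(s,\cdot)=\delta_{\mathbf x}$ for $\mathcal R_P(\mathbf x,\cdot)$-a.e. $s$. So it forces $\mathcal Q_P$ to be induced by a map. We retain this requirement alone.

**Definition 3.1.** A *quantile rule* $\mathbf Q$ assigns to each law $P$ on $\mathbb R^d$ a measurable map $\mathbf Q_P$ with $\mathbf Q_P(\mathbf S)\sim P$.

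No regularity in $P$ is assumed. The conditional quantile transform, the transport quantile of [3] and the morphism of [5] are all quantile rules.

A pair $(P,\mathbf g)$ is a *$k$-discretization* if the $j$th marginal of $\mathbf gP$ has $k_j\le k$ support points, for each $j$. We call these points *classes* and number them increasingly. The discretization is *equiprobable* if each marginal is uniform on its classes.

For an integer $r\ge1$, two points are *$r$-close* if their class numbers differ by less than $r$ in every coordinate. Put

$$\alpha_r(\mathbf Q;P,\mathbf g)=\Pr\big(\mathbf g(\mathbf Q_P(\mathbf S))\text{ and }\mathbf Q_{\mathbf gP}(\mathbf S)\text{ are $r$-close}\big).$$

Thus $\alpha_1$ is the probability of exact commutation.

**Example 3.2.** Let $\mu$ be uniform on the unit cube and let $P$ be uniform on its diagonal. For the conditional quantile transform and $\mathbf g=(0,\lceil kx_2\rceil,0,\dots,0)$, the two classes are $\lceil kS_1\rceil$ and $\lceil kS_2\rceil$. So $\alpha_1=1/k$.

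For the construction of [5] with this reference, take $\mathbf g=(\lceil kx_1\rceil,0,\dots,0)$. The copula of $\mathbf gP$ is $\mu$, so the two classes are $\lceil kS_1\rceil$ and $\lceil kF(S_1+\dots+S_d)\rceil$, where $F$ is the distribution function of the sum. Integrating first in $S_2$, both equal $i$ with probability at most $k^{-1}\big(F^{-1}(i/k)-F^{-1}((i-1)/k)\big)$, with $F^{-1}(0)=0$. So $\alpha_1\le d/k$.

### 3.2 Copulas and tables

A *grid* consists of $d$ finite partitions of $(0,1]$ into intervals, which we also call classes. Products of classes are *cells*. Grouping the classes of each coordinate $r$ at a time, with a possibly shorter last group, gives *blocks*. A copula $C$ induces on a grid the *table* $T=(C(B))_{B\text{ cell}}$. We regard the grid as part of the table.

A finitely supported law determines a grid, formed by the intervals on which its marginal quantile functions are constant. Its masses form a table on this grid. By (1), the table of a discretization $\mathbf gP$ is the one induced by the copula of $P$.

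The next lemma reduces the construction of a rule to a guessing problem.

**Lemma 3.3.** *On one standard probability space, let there be a vector $\mathbf U_C\sim C$ for each copula $C$, and a random block $\hat B_T$, possibly empty, for each table $T$. Let $p,\beta\in(0,1]$, and let $\mathcal T$ be a family of grids. Suppose that, whenever $C$ induces $T$ on a grid of $\mathcal T$,*

$$\Pr(\mathbf U_C\in\hat B_T\mid\mathbf U_C)\ge p\,\phi(\mathbf U_C)$$

*for some $0\le\phi\le1$ with $\int\phi\,dC\ge\beta$. Then some quantile rule has $\alpha_r\ge\beta^2p/16$ for all discretizations with grid in $\mathcal T$. This rule commutes a.s. with every strictly increasing recoding.*

*Proof.* We first correct the law of the guess. Let $q(B)=\Pr(\hat B_T=B)$. Keep a guess $B$ with probability $\min(1,C(B)/q(B))$. If it is rejected or empty, draw a block with probabilities proportional to $(C(B)-q(B))_+$. The resulting block has law $(C(B))_B$. Then draw a cell within this block according to $T$. This procedure uses only $T$, and the cell has law $T$.

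The blocks with $q(B)>2C(B)/\beta$ have total $C$-mass at most $\beta/2$. All other guesses are kept with probability at least $\beta/2$. So the final block contains $\mathbf U_C$ with probability at least $\beta^2p/4$.

Next we decide which procedure each law uses. Let $N(P)\in\mathbb N\cup\{\infty\}$ be the sum of the sizes of its marginal supports. Take independent fair bits $\varepsilon_1,\varepsilon_2,\dots$ and put $\varepsilon_\infty=0$. If $\varepsilon_{N(P)}=0$, output $\mathbf G^{-1}(\mathbf U_C)$. Otherwise output the atom corresponding to the cell drawn from the table of $P$. Both outputs have law $P$. Since $\mu$ is atomless, all this randomness can be generated from $\mathbf S$.

If $N(\mathbf gP)<N(P)$, then with probability at least $1/4$ the law $P$ uses the first output and $\mathbf gP$ uses the second. This gives the bound. Otherwise each $g_j$ is injective on the finite marginal support. The two laws then have the same copula, table and bit, so $\alpha_1=1$. The same reasoning applies to strictly increasing recodings. □

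### 3.3 Exponential races on a tree

Consider a countable rooted tree of finite depth whose nodes carry independent standard exponential variables $E_v$. A *weight* is a nonnegative function $w$ with finite sum over the children of each node. The *$w$-walk* starts at the root and repeatedly moves to the child minimizing $E_v/w(v)$. It stops when no child has positive weight. A *flow* is a weight that equals $1$ at the root and equals, at each internal node, the sum over its children.

**Lemma 3.4.** *Let $w$ be a flow. All walks use the same variables $E_v$.*

*i) The $w$-walk visits $v$ with probability $w(v)$.*

*ii) If $w'$ is a flow, the two walks separate within $i$ steps with probability at most*

$$\sum_x\ \sum_{v\text{ child of }x}\Big|w(v)-w(x)\frac{w'(v)}{w'(x)}\Big|,$$

*where $x$ ranges over the nodes of depth less than $i$ with $w'(x)>0$.*

*iii) Let $w'\le w$ be a weight. Given the whole path $v_1,v_2,\dots$ of the $w$-walk, the $w'$-walk follows it up to $v_i$ with probability at least $\prod_{t\le i}w'(v_t)/w(v_t)$.*

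The proof is in section 5.2.

## 4 Asymptotic results

### 4.1 Framework and main theorem

Define

$$e_d(k,r)=\sup_{\mathbf Q}\ \inf_{(P,\mathbf g)\text{ equiprobable}}\alpha_r(\mathbf Q;P,\mathbf g),\qquad p_d(k)=\sup_{\mathbf Q}\ \inf_{(P,\mathbf g)}\alpha_1(\mathbf Q;P,\mathbf g).$$

The suprema are over all quantile rules and the infima are over $k$-discretizations. In dimension one, both quantities would equal $1$.

**Theorem 4.1.** *For $d\ge2$, large $k$ and $1\le r\le k$,*

$$e_d(k,r)\asymp\Big(\frac{\log(r\log k)}{\log k}\Big)^{d-1}, \tag{3}$$

*and*

$$\frac{(\log\log k)^{-2}}{(\log k)^{d-1}}\lesssim p_d(k)\lesssim\frac{(\log\log k)^{d-1}}{(\log k)^{d-1}}. \tag{4}$$

*The upper bounds remain true if $P$ is restricted to absolutely continuous laws, or to discrete laws. The lower bounds are achieved by rules, depending on $k$ and $r$, that commute with all strictly increasing recodings.*

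The upper bounds are proved in section 4.2, and the lower bounds in sections 4.3 and 4.4.

### 4.2 The upper bound: typical samples

Let $n=2^\ell$, and let $P_n$ be the empirical law of an i.i.d. sample $\mathbf X_1,\dots,\mathbf X_n$ with continuous marginals. Put

$$m=\ell-\lceil2\log_2\ell\rceil,\qquad \mathcal A=\{\mathbf a\in\mathbb Z_+^d:a_1+\dots+a_d=m\}.$$

For $\mathbf a\in\mathcal A$, let $\mathbf g_{\mathbf a}$ be a recoding that sends the observation of rank $i$ in coordinate $j$ to $\lceil2^{a_j}i/n\rceil$. Then $(P_n,\mathbf g_{\mathbf a})$ is an equiprobable $n$-discretization.

**Theorem 4.2.** *Suppose that the copula of the sampled law has a density with values in $[1/\kappa,\kappa]$. For large $\ell$, every quantile rule and every $r\ge1$,*

$$\mathbb E\,\frac1{|\mathcal A|}\sum_{\mathbf a\in\mathcal A}\alpha_r(\mathbf Q;P_n,\mathbf g_{\mathbf a})\lesssim\Big(\frac{\log(r\ell)}{\ell}\Big)^{d-1}.$$

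*Here the constants depend on $d$ and $\kappa$, and $\mathbb E$ is an outer expectation if necessary.*

*Proof.* Write $T_{\mathbf a}=\mathbf g_{\mathbf a}P_n$. Let $H_{\mathbf a}(s)$ be the set of indices $i$ for which $\mathbf g_{\mathbf a}(\mathbf X_i)$ is $r$-close to $\mathbf Q_{T_{\mathbf a}}(s)$. Since $\mathbf Q_{P_n}(s)$ is an observation for a.e. $s$,

$$\sum_{\mathbf a}\alpha_r(\mathbf Q;P_n,\mathbf g_{\mathbf a})\le\int\max_i\#\{\mathbf a:i\in H_{\mathbf a}(s)\}\,\mu(ds). \tag{5}$$

The right side depends only on the ranks. We may therefore assume that the sample is drawn from the copula $C$ itself. We bound the mean of the integrand for fixed $s$.

- **Step one: all cells have comparable counts.** A binomial variable with mean $\lambda$ falls outside $[\lambda/2-t,\,2\lambda+t]$ with probability at most $2e^{-t}$. Apply this, with $t$ a large multiple of $\ell$, to the boxes of the cube with corners in $n^{-1}\mathbb Z^d$. Every box lies between two such boxes whose $C$-masses differ by $O(1/n)$. Thus, with probability at least $1-1/n$, all boxes $D$ satisfy
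 $$\tfrac12C(D)-O(\ell/n)\le P_n(D)\le2C(D)+O(\ell/n). \tag{6}$$
 Put $\nu=n2^{-m}\asymp\ell^2$. Applied to slabs, (6) shows that the intervals forming the classes of $\mathbf g_{\mathbf a}$ in coordinate $j$ have length $\asymp2^{-a_j}$. So each cell has $C$-mass $\asymp2^{-m}$. By (6) again, each cell of each $T_{\mathbf a}$ contains between $c_1\nu$ and $c_2\nu$ observations, for constants $c_1,c_2>0$.

- **Step two: tables of different shapes rarely point to the same observation.** Fix $\mathbf a\ne\mathbf a'$ in $\mathcal A$. Put
 $$\mathbf b=\mathbf a\wedge\mathbf a',\qquad J=\{j:a_j>a_j'\},\qquad\Delta=m-\sum_jb_j\ge\|\mathbf a-\mathbf a'\|_\infty.$$
 Write $i\sim i'$ if the two observations lie in the same cell of $\mathbf g_{\mathbf b}$, defined by the same formula. Let $N_i$ be the number of observations in that cell. Let $\mathcal G$ be the event that all counts of $T_{\mathbf a}$ and $T_{\mathbf a'}$ lie in $[c_1\nu,c_2\nu]$. On $\mathcal G$,
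 $$N_i\ge c_1\nu2^\Delta,\qquad |H_{\mathbf a}|,\,|H_{\mathbf a'}|\le c_2\nu(2r)^d.$$

 On the event $i\sim i'$, exchange the $J$-coordinates of $\mathbf X_i$ and $\mathbf X_{i'}$. This preserves all marginal order statistics. It exchanges the $\mathbf a$-cells of the two observations, because $a_j=b_j$ outside $J$. It fixes their $\mathbf a'$-cells, because $a_j'=b_j$ on $J$. Hence it preserves both tables, both selected points, $\mathcal G$, $N_i$ and the relation $i\sim i'$. It also preserves Lebesgue measure, and changes the density of the sample by a factor at most $\kappa^4$. Therefore
 $$\begin{aligned}\mathbb E\,1_{\mathcal G}|H_{\mathbf a}\cap H_{\mathbf a'}|&=\sum_{i,i'}\mathbb E\,\frac{1_{\mathcal G}\,1\{i\sim i',\ i\in H_{\mathbf a},\ i\in H_{\mathbf a'}\}}{N_i}\\&\le\kappa^4\sum_{i,i'}\mathbb E\,\frac{1_{\mathcal G}\,1\{i\sim i',\ i'\in H_{\mathbf a},\ i\in H_{\mathbf a'}\}}{N_i}\lesssim\ell^2r^{2d}2^{-\Delta}.\end{aligned}$$

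- **Step three: counting shapes.** We have $|\mathcal A|\asymp\ell^{d-1}$. Let $t=3d\log_2(r\ell)$. By the first two steps and a union bound, outside an event of probability $O(\ell^{-d})$ the sets $H_{\mathbf a}$ and $H_{\mathbf a'}$ are disjoint whenever $\|\mathbf a-\mathbf a'\|_\infty>t$. Each index then belongs to at most $(2t+1)^{d-1}$ of these sets. So the integrand in (5) has mean $O(t^{d-1})$. Dividing by $|\mathcal A|$ concludes. □

Take $\ell=\lfloor\log_2k\rfloor$ and the independence copula. This gives the upper bound in (3) with a discrete $P$. The one in (4) follows, since $p_d(k)\le e_d(k,1)$.

For an absolutely continuous example, replace $P_n$ by its copula, which is uniform on $n$ cubes of side $1/n$, and recode by $(\lceil2^{a_j}u_j\rceil)_j$. The tables are unchanged and the quantile lies in the cube of one observation. So (5) still holds.

### 4.3 The lower bound for equiprobable classes

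The idea is to guess the resolution of the first $d-1$ coordinates and to draw the last coordinate digit by digit, which serves all its resolutions at once. A postselection allows the guess to be wrong by a power of $\log k$. This produces the factor $\log\log k$.

Let $\ell=\lceil\log_2k\rceil$, and write points of the cube as $(\mathbf x,y)$ with $\mathbf x\in[0,1]^{d-1}$.

- **Step one: resolutions.** Put
 $$K=\lceil\ell^{5/6}/r\rceil,\qquad b=rK\ell^{-2/3},\qquad\mathcal H=\big\{rKb^{-i}:i=0,\dots,\lceil\log k/\log b\rceil\big\}^{d-1}.$$
 For any $k_1,\dots,k_{d-1}\le k$, some $\mathbf h\in\mathcal H$ satisfies
 $$\ell^{2/3}\le k_jh_j\le rK,\qquad j<d. \tag{7}$$
 Since $b\ge\ell^{1/6}$ and $b\ge r\ell^{-2/3}$, we have $b^{11}\ge r\ell$. Also $K\le\ell^{5/6}+1$, and $K=1$ if $r\ge\ell$. With $L=|\mathcal H|$, it follows that
 $$L+K^{d-1}\lesssim\big(\ell/\log(r\ell)\big)^{d-1}. \tag{8}$$

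- **Step two: the vector $\mathbf U_C$.** Fix $\mathbf h\in\mathcal H$. Given a law $\Lambda$ on the cube, take $(\mathbf x,y)\sim\Lambda$ and put $Z_j=\lfloor x_j/h_j+\xi_j\rfloor$, where the $\xi_j$ are independent with density $e^{-|t|}/2$. Let $y_1,\dots,y_\ell$ be the first binary digits of $y$. The law of $(\mathbf Z,y_1,\dots,y_\ell)$ defines a flow $w_\Lambda$ on the tree of initial segments of such sequences.

 Run the $w_C$-walk. Then draw a candidate $\mathbf U_{\mathbf h}=(\mathbf x,y)$ from its conditional law given the leaf reached. The walk and the candidate have the joint law just described, so $\mathbf U_{\mathbf h}\sim C$. Do this independently for each $\mathbf h$.

 Take independent labels $\boldsymbol\lambda_{\mathbf h}$, uniform on $\{0,\dots,K-1\}^{d-1}$. Call $\mathbf h$ *lucky* if its candidate satisfies
 $$\lfloor Kx_j/h_j\rfloor\equiv\lambda_{\mathbf h,j}\pmod K,\qquad j<d.$$
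 These events have probability $K^{1-d}$. They are independent of each other, and jointly independent of all races and candidates. Choose $\mathbf h^*$ uniformly among the lucky indices, or take a fixed index if there are none. Then $\mathbf U_C:=\mathbf U_{\mathbf h^*}$ has law $C$. For each $\mathbf h$,
 $$\Pr(\mathbf h\text{ is lucky and }\mathbf h^*=\mathbf h)=\frac{1-(1-K^{1-d})^L}{L}\ge\frac1{L+K^{d-1}}. \tag{9}$$

- **Step three: the guess.** Let $T$ be induced by $C$ on a grid with $k_j\le k$ equal classes in coordinate $j$. Let $C'$ spread the mass of each cell uniformly over that cell. It is determined by $T$. Choose $\mathbf h$ satisfying (7). Let $m\ge0$ be the largest integer with $8(2^m-1)\le4^{-d}k_d$, so that $m\le\ell$ and $2^{-m}\lesssim1/k_d$.

 Run the $w_{C'}$-walk on the tree of $\mathbf h$, obtaining $\mathbf Z',y_1',\dots,y_m'$. Let $D$ be the box defined by these $m$ digits and by
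 $$\lfloor Kx_j/h_j\rfloor=KZ_j'+\lambda_{\mathbf h,j},\qquad j<d.$$
 Its sides have lengths $h_j/K\le r/k_j$ and $2^{-m}$, so it meets $O(1)$ blocks. Choose $\hat B_T$ uniformly among them, if there are any.

- **Step four: the two walks rarely separate.** Let $(\mathbf x,y)\sim C$, and let $(\mathbf x',y')$ be uniform in its cell, so that $(\mathbf x',y')\sim C'$. We pass through the law $C''$ of $(\mathbf x',y)$.

 Since $|x_j-x_j'|\le1/k_j$, the form of the density of $\xi_j$ gives
 $$e^{-\delta}w_C\le w_{C''}\le e^\delta w_C,\qquad\delta=\sum_{j<d}\frac1{k_jh_j}\le d\,\ell^{-2/3}.$$
 Along the $w_C$-walk, the ratio $R_i=w_{C''}/w_C$ is a martingale with $R_0=1$. By lemma 3.4 ii), the Cauchy–Schwarz inequality and the orthogonality of martingale increments, these two walks separate with probability at most
 $$\sum_{i=1}^{\ell+1}\mathbb E\Big|1-\frac{R_i}{R_{i-1}}\Big|\le e^\delta\sqrt{(\ell+1)\,\mathbb E(R_{\ell+1}-1)^2}=O(\ell^{-1/6}).$$

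 The first $i$ digits of $y$ and $y'$ a.s. agree unless their class has a multiple of $2^{-i}$ in its interior. This has probability at most $(2^i-1)/k_d$. So the laws of $(\mathbf Z,y_1,\dots,y_i)$ under $C''$ and $C'$ are at $L^1$ distance at most $2(2^i-1)/k_d$. By the triangle inequality, the contribution of one generation in lemma 3.4 ii) is at most twice this distance. These two walks therefore separate by digit $m$ with probability at most $8(2^m-1)/k_d\le4^{-d}$.

- **Step five: conclusion.** Let $\mathcal E$ be the event that, on the tree of $\mathbf h$, the walks of $C$ and $C'$ agree up to digit $m$, and $Z_j=\lfloor x_j/h_j\rfloor$ for all $j<d$. Each $\xi_j$ falls in a given unit interval containing $0$ with probability more than $1/4$. So, for large $k$,
 $$\Pr(\mathcal E)\ge4^{1-d}-2\cdot4^{-d}\ge4^{-d}.$$
 If $\mathcal E$ occurs and $\mathbf h$ is lucky, then $\mathbf U_{\mathbf h}\in D$. The event in (9) is independent of $(1_{\mathcal E},\mathbf U_{\mathbf h})$. Hence lemma 3.3 applies with
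 $$\phi(\mathbf u)=\Pr(\mathcal E\mid\mathbf U_{\mathbf h}=\mathbf u),\qquad\beta=4^{-d},\qquad p\gtrsim\frac1{L+K^{d-1}}.$$
 With (8), this proves the lower bound in (3). □

### 4.4 The lower bound for arbitrary classes

Here $r=1$ and $\ell=\lceil\log_2k\rceil$. Short classes may now lie next to long ones, so step four above no longer applies. We refine all coordinates together, along a random diagonal of resolutions.

- **Step one: the vector $\mathbf U_C$.** Let $\mathbf z$ be uniform on the cube. In coordinate $j$, the intervals of *level* $i\ge0$ are $z_j+2^{-i}[q,q+1)$, $q\in\mathbb Z$. The only interval of a negative level is $\mathbb R$. For $\mathbf b\in\mathbb Z^d$, let $D_{\mathbf b}(\mathbf u)$ be the box with levels $\mathbf b$ that contains $\mathbf u$.

 Independently, choose $\mathbf c$ uniformly in $\{-2\ell,\dots,2\ell\}^{d-1}\times\{0\}$. Let $\Theta$ contain each integer of $[-\ell,\ell]$ independently with a probability $\rho$ fixed below. The partitions with levels $\mathbf c+t\mathbf 1$, for $t\in\Theta$ in increasing order, form the generations of a tree with root $\mathbb R^d$. Run the walk with weight $C(D)$, and draw $\mathbf U=\mathbf U_C$ from $C$ conditioned on the last box. Then $\mathbf U\sim C$, independently of $(\mathbf z,\mathbf c,\Theta)$.

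- **Step two: windows.** Fix a grid with at most $k$ classes per coordinate, and put $M=16d$. Define the level $a(I)$ of a class $I$ by $M|I|\le2^{-a(I)}<2M|I|$. Call $I$ *long* if $|I|\ge1/(Mk)$. For large $k$, long classes have $|a(I)|\le\ell$.

 If a long class lies in a single interval of level $a(I)$, that interval is its *window* $W(I)$. Such a class is *kept* if at most $2M^2$ classes $I'$ of the same coordinate have $W(I')\supseteq W(I)$. Windows containing a common point are nested, so every point lies in the windows of at most $2M^2$ kept classes.

 In each coordinate, three kinds of classes are lost. Those that are not long have total length at most $1/M$. A long class has no window with probability at most $1/M$. Finally, $\int_0^1\sum_I1_{W(I)}\le2M$, so Markov's inequality bounds the total length of the other lost classes by $1/M$.

 Call a cell $B$ kept if all its sides are kept, and let $W(B)$ be the product of their windows. Then $\sum_{B\text{ kept}}C(W(B))\le(2M^2)^d$. With $\eta=M^{-1}(2M^2)^{-d}$, the kept cells with $C(B)<\eta\,C(W(B))$ have total mass at most $1/M$. Hence, with probability at least $1-(3d+1)/M\ge3/4$, the cell $B$ of $\mathbf U$ satisfies
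 $$B\text{ is kept and }C(B)\ge\eta\,C(W(B)). \tag{10}$$

- **Step three: the guess.** The weight
 $$C^-(D)=\sum_{B\subseteq D}C(B)$$
 is determined by the table, and $C^-\le C$. Run the $C^-$-walk. Guess uniformly among the kept cells whose window it visits, if any. The visited boxes are nested, so there are at most $(2M^2)^d$ such cells.

- **Step four: the probability of a correct guess.** Let $\mathbf a$ be the vector of levels of the classes of $\mathbf U$. For $s\ge1$, put
 $$\epsilon_s=1-\frac{C^-(D_{\mathbf a-s\mathbf 1}(\mathbf U))}{C(D_{\mathbf a-s\mathbf 1}(\mathbf U))}.$$
 The following estimate is proved in section 5.1.

 **Lemma 4.3.** *There is a constant $A=A(d)\ge1$ such that, for large $k$, the probability that all classes of $\mathbf U$ are long and $\sum_s\epsilon_s>A\log^2\ell$ is at most $1/4$.*

 Set $\rho=1/(2A\log^2\ell)$. Let $\mathcal E$ be the event that (10) holds and $\rho\sum_s\epsilon_s\le1/2$. It depends only on $(\mathbf U,\mathbf z)$ and has probability at least $1/2$. Condition on a value of $(\mathbf U,\mathbf z)$ in $\mathcal E$.

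 With probability $(4\ell+1)^{1-d}\rho$, we have $\mathbf c=\mathbf a-a_d\mathbf 1$ and $a_d\in\Theta$. The $C$-walk then visits $D_{\mathbf a}(\mathbf U)=W(B)$. Apply lemma 3.4 iii) and average over the rest of $\Theta$. The $C^-$-walk also visits $W(B)$ with probability at least
 $$\frac{C^-(W(B))}{C(W(B))}\prod_{s\ge1}(1-\rho\epsilon_s)\ge\frac\eta2.$$
 It then guesses $B$ with probability at least $(2M^2)^{-d}$. So lemma 3.3 applies with $\phi=\Pr(\mathcal E\mid\mathbf U)$, $\beta=1/2$ and $p\gtrsim\ell^{1-d}/\log^2\ell$. This proves the lower bound in (4) and completes the proof of theorem 4.1. □

### 4.5 Discussion

1. The failure of (2) cannot be removed by changing the cost, the reference law or the randomizers in [5]. Every such variant that yields a quantile map is covered by theorem 4.2.
2. The failure is not confined to neighbouring classes. By (3), guaranteeing agreement with probability $1/2$ requires a tolerance of $k^{c}$ classes, for some $c=c(d)>0$ and all large $k$.
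3. The two standard rules of example 3.2 guarantee only $O(1/k)$, far less than the optimum. Our rules show that the upper bounds are sharp in the stated sense. We make no claim about the geometry of their depth regions.
4. For arbitrary classes, a factor $(\log\log k)^{d+1}$ remains between the two sides of (4).

## 5 Appendix

### 5.1 Proof of lemma 4.3

For $0\le i\le\ell$, let $\delta_{j,i}(u)$ be the number

$$2^i\max\{|I|:I\text{ a class of coordinate }j,\ \operatorname{dist}(u,I)\le2^{-i}\},$$

truncated to lie in $[1/\ell,1]$.

- **Step one: nearby classes are usually small.** Fix a class $I$ and a level $i$. The event $\{\operatorname{dist}(U_j,I)\le2^{-i},\ i\le a_j\}$ has probability at most $3\cdot2^{-i}$. Indeed, points of $I$ itself qualify only if $i\le a(I)$, and then $|I|\le2^{-i}$.

 For $t\in[1/\ell,1)$, sum this bound over the pairs $(I,i)$ with $2^{-i}<|I|/t$. The expected number of levels $i\le a_j$ with $\delta_{j,i}(U_j)>t$ is at most $6/t$. Integrating in $t$,
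 $$\mathbb E\sum_{0\le i\le\min(a_j,\ell)}\delta_{j,i}(U_j)\le2+6\log\ell. \tag{11}$$

- **Step two: boundary layers.** Let $D=D_{\mathbf b}(\mathbf U)$, with all $b_j\le\ell$. A cell that meets $D$ without being contained in it crosses a face of $D$, in some direction $j$ with $b_j\ge0$. Put $h=2^{-b_j}$ and $\delta=\delta_{j,b_j}(U_j)$. The part of this cell inside $D$ lies in the layer of thickness $\delta h$ along that face. Thus $1-C^-(D)/C(D)$ is at most the sum of the relative masses in $D$ of these layers, of which there are at most $2d$.

 Consider the upper layer in direction $j$, the lower one being symmetric. Let $F(v)$ be the $C$-mass of the box obtained from $D$ by replacing its $j$th side with $[U_j,U_j+v)$. This function does not depend on $z_j$. Given $\mathbf U$ and the other shifts, the upper face is at $U_j+v$, with $v$ uniform on $(0,h]$. For $v\ge2\delta h$, the relative mass of the layer is at most
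 $$\frac{F(v)-F(v-\delta h)}{F(v)}\le\log F(v)-\log F(v-\delta h).$$
 For smaller $v$, bound it by $1$. The integral in $v$ telescopes. Since $\delta\ge1/\ell$, the conditional mean of the relative mass is at most
 $$\delta\Big(2+\log\frac{F(h)}{F(h/\ell)}\Big). \tag{12}$$

- **Step three: the logarithm in (12).** We claim that, for fixed $\mathbf b$, $j$ and shifts,
 $$\Pr\big(F(h/\ell)\le F(h)/t\big)\le(\ell+1)/t,\qquad t>0. \tag{13}$$
 Restrict $C$ to one choice of the other $d-1$ sides, and let $\tau$ be its projection on axis $j$. This measure is atomless. Cut the axis into intervals $J$ of length $h/\ell$. For $U_j=u\in J$, we have $F(h/\ell)\ge\tau([u,\sup J))$ and $F(h)\le\tau(J+[0,h))$. Moreover,
 $$\tau\{u\in J:\tau([u,\sup J))\le x\}\le x.$$
 So $J$ contributes at most $\tau(J+[0,h))/t$ to the probability. The sets $J+[0,h)$ overlap at most $\ell+1$ times. Summing over $J$ and over the other sides proves (13).

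- **Step four: summation.** Fix a direction $j$ and one of its two faces. Let $\mathcal F$ be the event that $F(h)<\ell^{d+2}F(h/\ell)$ for all $\mathbf b\in\{-1,\dots,\ell\}^d$ with $b_j\ge0$. This covers all relevant boxes, since negative levels coincide. The event $\mathcal F$ does not depend on $z_j$, and by (13) it fails with probability $O(1/\ell)$.

 The levels $\mathbf a-s\mathbf 1$ depend only on $\mathbf U$, and their $j$th entries are distinct and less than $a_j$. Consider the contribution of our face to $\sum_s\epsilon_s$, on the event that $\mathcal F$ holds and all classes of $\mathbf U$ are long. By (11) and (12), its mean is at most
 $$\big(2+(d+2)\log\ell\big)(2+6\log\ell).$$
 Summing over the $2d$ faces and applying Markov's inequality proves the lemma. □

### 5.2 A reminder on exponential races

We recall the computation behind formulas (6) and (7) of [1]. Let $w,w'$ be summable weights on a countable set, and let the $E_v$ be independent standard exponential variables. An element $v$ minimizes $E_\cdot/w(\cdot)$ with probability $w(v)/\sum_uw(u)$. If $w(v),w'(v)>0$, it minimizes both $E_\cdot/w(\cdot)$ and $E_\cdot/w'(\cdot)$ with probability

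$$\Big(\sum_u\max\Big\{\frac{w(u)}{w(v)},\frac{w'(u)}{w'(v)}\Big\}\Big)^{-1}\ge\frac{\min\{w(v),w'(v)\}}{\sum_u\max\{w(u),w'(u)\}}. \tag{14}$$

*Proof of lemma 3.4.* Races at different nodes are independent, which gives i).

For two probability vectors at total variation distance $\theta$, summing (14) gives agreement with probability at least $(1-\theta)/(1+\theta)\ge1-2\theta$. Apply this to the normalized weights of the children of $x$. Both walks reach $x$ with probability at most $w(x)$, and ii) follows.

For iii), (14) shows that both walks move from $x$ to $v$ with probability at least $w'(v)/w(x)$. The $w$-walk does so with probability $w(v)/w(x)$. Divide, and multiply along the path. □
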